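\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}

\def\EE{\mathbb E}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cS{\mathcal S}
\def\Max{\textsc{Max}}
\def\Min{\textsc{Min}}

\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent {\bf Proof}~~}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{A Rounded Value Iteration for Mean Payoff Stochastic Games
with Perfect Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A BWR-game is a zero-sum mean payoff game on a digraph whose positions belong
to a minimizer (black), a maximizer (white), or chance (random). Suppose that
there are $n$ positions, $k$ of them random, that the rewards are integers of
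absolute value at most $U$, and that the probabilities have common denominator
$D$. A theorem of Boros, Elbassioni, Gurvich and Makino says that the game can
be solved in $\poly(n,U,D^k)$ time. This note gives a short elementary proof.
We add a rounding term to value iteration and show, by one induction, that the
iterates converge geometrically to the values of all positions at once.
\end{abstract}

\section{Introduction}
We study stochastic mean payoff games with perfect information, played on a
digraph $G=(V,E)$ in which at least one arc leaves each vertex.\footnote{Loops
and parallel arcs are allowed. Parallel arcs with equal rewards can be merged,
so $|E|$ is polynomial in the parameters $n$ and $U$ defined below.}
The vertices, or \emph{positions}, are divided into white, black and random
ones, $V=V_W\cup V_B\cup V_R$. Each arc, or \emph{move}, carries an integer
\emph{local reward} $r(v,u)$. The next move is selected by the player \Max\ at
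a white position and by the player \Min\ at a black one. At a random position
$v$, the move $(v,u)$ is drawn with a given probability $p(v,u)>0$. An initial
position and a strategy for each player thus determine a random sequence of
moves $e_1,e_2,\ldots$, for which \Max\ receives from \Min\ the amount
\[
\liminf_{T\to\infty}\frac1T\sum_{i=1}^T\EE[r(e_i)].
\]
The triple $\cG=(G,p,r)$ is called a \emph{BWR-game}.

A \emph{pure stationary} strategy fixes one move at each position of its
player. By the classical theorem of Gillette and of Liggett and Lippman
\cite{Gil57,LL69}, there are a vector $\mu\in\RR^V$ and pure stationary
strategies $s_W^*,s_B^*$ such that, from every initial position $v$ and against
every strategy of the opponent, $s_W^*$ secures a payoff of at least $\mu(v)$
and $s_B^*$ a payoff of at most $\mu(v)$. The number $\mu(v)$ is the
\emph{value} of $v$, and such strategies are \emph{uniformly optimal}. To
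\emph{solve} the game is to find $\mu$ exactly, together with such a pair of
strategies. The game is \emph{ergodic} if $\mu$ is constant.

\medskip

The model goes back to Gurvich, Karzanov and Khachiyan \cite{GKK88}. For games
without random positions, Zwick and Paterson \cite{ZP96} obtained a
pseudo-polynomial algorithm by running value iteration and rounding the result.
This argument does not extend to BWR-games. The error after $T$ steps is in
general of order $1/T$, while one random position suffices to make two values
exponentially close \cite{ORL13}. Boros, Elbassioni, Gurvich and Makino
\cite{BEGM19} nevertheless gave a pseudo-polynomial algorithm for any fixed
number of random positions. One part of it solves ergodic games and finds the
positions of highest and lowest value (the top and bottom classes). The other
part reduces a general game to these tasks, by enumerating orders and intervals
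for the values of the random positions. The first part was later carried out by
convex programming \cite{BEGM16}, and then by value iteration by Allamigeon,
Gaubert, Katz and Skomra \cite{AGKS22}. For general games, both approaches
still need the second part.

A recent preprint of OpenAI \cite{Ope26} goes much further and gives a
polynomial algorithm for turn-based stochastic games; see the account in
\cite{ACIT26} and the related results in \cite{LXF26,Com26}. It rests on a
recursive multiplicative-weights search over an implicitly stored pool of
experts, whose steps are computed by the ellipsoid method.

\subsection*{Main result}
Let $n=|V|$ and $k=|V_R|$. Let $U\ge1$ be an integer with $|r(e)|\le U$ for all
$e\in E$, and let $D$ be a common denominator of the probabilities ($D=1$ if
$k=0$). We give a new proof of the main theorem of \cite{BEGM16}.

\begin{theorem}\label{t-main}
Every BWR-game can be solved with $\poly(n,U,D^k)$ bit operations.
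\end{theorem}

The degree of the polynomial does not depend on $k$. In \cite{BEGM16} the
theorem names convex programming as the method. The convex programs in our
algorithm are linear and are solved by inspection (Remark~\ref{r-lp}).

The idea is that the mean payoff of a \emph{recurrent class} always has a small
denominator, even if the values do not. In each step of value iteration we
subtract from the reward the current estimate of the value, rounded to the
midpoint of the two neighbouring fractions of small denominator. An estimate
that is wrong by any amount, however small, then meets a restoring force of
fixed size. This lets the step lengths, and with them the error, decrease
geometrically. There is no separate ergodic case, no search for top and bottom
classes, no enumeration, and no ellipsoid method. Besides the existence of
$s_W^*$ and $s_B^*$, we quote only the Markov chain tree theorem and rounding
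by continued fractions.

Several ingredients have been used before. Bounding denominators by the tree
theorem is due to Skomra \cite{Sko21}. Potentials come from
\cite{GKK88,DGAA13}, and bounds on them similar to ours appear in
\cite{BEGM19,Sko21}. Our potential is a stochastic analogue of the energy
progress measures of \cite{BCDGR11}, which Comin and Rizzi \cite{CR15} combined
with Farey fractions for deterministic games. Comparing iterates with a
potential is the method of \cite{AGKS22}, and geometrically decreasing steps
are familiar from subgradient methods \cite{Gof77}. What we add is the
iteration~\eqref{e-iter} and its analysis.

\section{Markov chains and potentials}
A pair $s=(s_W,s_B)$ of pure stationary strategies, or \emph{situation}, turns
the game into a Markov chain. We write $P_s$ for its transition matrix,
$r_s\in\RR^V$ for the vector of expected one-step rewards, and
\[
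\mu_s=P_s^*r_s,\qquad\text{where}\quad
P_s^*=\lim_{T\to\infty}\frac1T\sum_{i=0}^{T-1}P_s^i,
\]
for the vector of payoffs. Thus
$\mu=\max_{s_W}\min_{s_B}\mu_s=\min_{s_B}\max_{s_W}\mu_s$ and $|\mu(v)|\le U$.
Inequalities, maxima and real functions are applied to vectors componentwise.
Set
\[
Q:=nD^k,\qquad \Lambda:=2^nD^k,\qquad L:=4UQ,
\]
and let $\cF$ be the set of all rationals with denominator at most $Q$. For
$t\in\RR$, let $t^-$ be the largest element of $\cF$ that is at most $t$, and
$t^+$ the smallest one that is at least $t$.

A \emph{forest} of a Markov chain with transition matrix $P$ is a set $H$ of
transitions that contains no cycle or loop and has at most one transition out
of each state. Its weight is $w(H)=\prod_{(v,u)\in H}P(v,u)$. The states with
no outgoing transition in $H$ are its \emph{roots}, and $H(v)$ denotes the root
to which $H$ leads from $v$. Let $\cH$ be the set of forests of maximum
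cardinality, that is, those with one root in each recurrent class and no other
roots.

\begin{theorem}[Markov chain tree theorem; see \cite{AT89}]\label{t-tree}
For all states $v,u$ of a finite Markov chain,
\[
P^*(v,u)=\sum_{H\in\cH:\,H(v)=u}w(H)\Big/\sum_{H\in\cH}w(H).
\]
\end{theorem}

\begin{lemma}[cf.\ \cite{Sko21}]\label{l-den}
For every situation $s$ and position $v$, the number $\mu_s(v)$ is rational
with denominator at most $\Lambda$. If $v$ is recurrent for $P_s$, then
$\mu_s(v)\in\cF$.
\end{lemma}
\proof
By Theorem~\ref{t-tree},
\[
\mu_s(v)=\frac{D^k\sum_{H\in\cH}w(H)\,r_s(H(v))}{D^k\sum_{H\in\cH}w(H)}.
\]
Each position contributes at most one factor to a term of either sum. This
factor is a multiple of $1/D$ if the position is random, and an integer
otherwise. So the numerator and the denominator are integers. The forests with
a given set of roots have total weight at most $1$, the product of the row sums
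of $P_s$ at the other positions. There are at most $2^n$ sets of roots, which
gives the first claim. If $v$ is recurrent, apply the same argument to its
class alone, where there are at most $n$ choices for the single root.
\qed

For $f:E\to\RR$, define $M[f]\in\RR^V$ by
\[
M[f](v)=\begin{cases}
\max_{(v,u)\in E}f(v,u), & v\in V_W,\\
\min_{(v,u)\in E}f(v,u), & v\in V_B,\\
\sum_{(v,u)\in E}p(v,u)f(v,u), & v\in V_R.
\end{cases}
\]
Inside the brackets, a vector $y\in\RR^V$ stands for the function
$(v,u)\mapsto y(u)$. The operator $M$ is monotone.

The next lemma says that, after the potential transformation that replaces
$r(v,u)$ by $r(v,u)+x(v)-x(u)$, \Max\ can maintain the value while collecting
in each step the value \emph{rounded up} to $\cF$. The algorithm never computes
the potential $x$.

\begin{lemma}\label{l-pot}
There is a vector $x\in[2U,L]^V$ such that
\[
M[\mu+\eta(r-x)]\ \ge\ \mu+\eta(\mu^+-x)\qquad\text{for all }\eta\ge0.
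\]
\end{lemma}
\proof
Let $\cS$ be the set of situations in which \Max\ plays $s_W^*$. For $s\in\cS$
put $a_s:=\mu^+-r_s$. Since $U\in\cF$, all entries of $a_s$ are at most $2U$.
The vector $P_s\mu$ gives the payoffs against $s_W^*$ when \Min\ follows $s$ in
the first step and $s_B^*$ afterwards. Hence
\begin{equation}\label{e-sub}
P_s\mu\ge\mu\qquad\text{for all }s\in\cS.
\end{equation}
Let $C$ be a recurrent class of $P_s$, with stationary distribution $\pi$.
By~\eqref{e-sub}, no transition leaves the set of maximizers of $\mu$ in $C$,
so $\mu$ is constant on $C$. The payoff $\pi r_s$ on $C$ is at least this
constant, by the optimality of $s_W^*$, and lies in $\cF$, by
Lemma~\ref{l-den}. So it is at least the constant rounded up, that is,
\begin{equation}\label{e-class}
\pi a_s\le0.
\end{equation}

For $0<\beta<1$, let $x$ be the solution of
\begin{equation}\label{e-fix}
x=\beta\max\Big\{0,\ \max_{s\in\cS}\,(a_s+P_sx)\Big\},
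\end{equation}
which exists because the right-hand side is a contraction in the maximum norm.
Clearly $x\ge0$. We claim that $m:=\max_vx(v)\le2UQ$.

As \Min\ chooses moves separately at each position, a single $s\in\cS$ attains
the inner maximum in all components. For this $s$,
\begin{equation}\label{e-strict}
x(v)<a_s(v)+(P_sx)(v)\qquad\text{whenever }x(v)>0.
\end{equation}
Every recurrent class of $P_s$ contains a zero of $x$, since otherwise
averaging~\eqref{e-strict} with respect to $\pi$ would
contradict~\eqref{e-class}. So we can take a shortest path $v_0,\ldots,v_\ell$
of the chain from a position with $x(v_0)=m$ to a position with $x(v_\ell)=0$.
Put $d(v):=m-x(v)\ge0$. Then $d(v_0)=0$, and~\eqref{e-strict} gives
\[
P_s(v_i,v_{i+1})\,d(v_{i+1})\le(P_sd)(v_i)\le d(v_i)+2U
\qquad\text{for }0\le i<\ell.
\]
The path has fewer than $n$ steps, and the product of its transition
probabilities is at least $D^{-k}$. Hence $m=d(v_\ell)\le2UnD^k$, as claimed.

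Now take a limit point of the solutions of~\eqref{e-fix} as $\beta\to1$, and
add $2U$ to all its entries. The resulting vector $x\in[2U,L]^V$ satisfies
$x\ge a_s+P_sx$ for all $s\in\cS$. Together with~\eqref{e-sub}, this yields
\[
P_s\mu+\eta(r_s-P_sx)\ \ge\ \mu+\eta(\mu^+-x)\qquad\text{for all }s\in\cS.
\]
The lemma follows, because $M[\mu+\eta(r-x)]$ is at least the minimum of the
left-hand side over $s\in\cS$.
\qed

\section{The rounded iteration}
Let $\theta(t):=\frac12(t^-+t^+)$ and $\gamma:=1/(2Q^2)$.

\begin{fact}\label{f-theta}
For every $t\in\RR$:
\begin{itemize}
\item[(i)] $\theta(-t)=-\theta(t)$ and $\theta(t)\le t+\frac12$;
\item[(ii)] if $c\in\cF$ and $t<c$, then $\theta(t)\le c-\gamma$.
\end{itemize}
\end{fact}
\proof
Part (i) holds since $\cF=-\cF$ and $\ZZ\subseteq\cF$. In (ii) we have
$t^+\le c$ and $t^-<c$, and distinct elements of $\cF$ differ by at least
$1/Q^2$.
\qed

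Set $\lambda:=1-\gamma/L$. Starting from $y_0:=0\in\RR^V$, compute
\begin{equation}\label{e-iter}
z_j:=M[y_j+\lambda^jr],\qquad y_{j+1}:=z_j-\lambda^j\theta(z_j),
\qquad j=0,1,2,\ldots
\end{equation}

\begin{lemma}\label{l-conv}
For all $j\ge0$, we have $\|y_j-\mu\|_\infty\le L\lambda^j$.
\end{lemma}
\proof
Let $x$ be as in Lemma~\ref{l-pot}. We show by induction that
\begin{equation}\label{e-inv}
y_j\ge\mu-\lambda^jx.
\end{equation}
This holds for $j=0$, as $x(v)\ge2U\ge\mu(v)$. Assume it for $j$, and write
$\eta:=\lambda^j\le1$. The monotonicity of $M$ and Lemma~\ref{l-pot} give
\begin{equation}\label{e-z}
z_j\ge\mu+\eta(\mu^+-x).
\end{equation}
Fix a position $v$. If $z_j(v)<\mu(v)$, then
$\theta(z_j(v))\le\mu^+(v)-\gamma$ by Fact~\ref{f-theta}(ii), so~\eqref{e-z}
gives
\[
y_{j+1}(v)\ge\mu(v)-\eta\,(x(v)-\gamma).
\]
If $z_j(v)\ge\mu(v)$, then Fact~\ref{f-theta}(i) gives the same bound:
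\[
y_{j+1}(v)\ge(1-\eta)z_j(v)-\tfrac{\eta}{2}
\ge\mu(v)-\eta\,(U+\tfrac12)\ge\mu(v)-\eta\,(x(v)-\gamma),
\]
where we used $x(v)\ge2U\ge U+1$ and $\gamma\le\frac12$. Since $x(v)\le L$, we
have $x(v)-\gamma\le\lambda x(v)$, and~\eqref{e-inv} follows for $j+1$.

Thus $y_j(v)\ge\mu(v)-L\lambda^j$ for all $v$ and $j$. Now exchange the players
and negate the rewards. The new game has the same parameters and the value
vector $-\mu$. As $\theta$ is odd, its iterates are $-y_j$. The bound just
proved, applied to that game, reads $y_j(v)\le\mu(v)+L\lambda^j$.
\qed

\begin{remark}\label{r-lp}
The vector $z_j$ is the unique optimal solution of a linear program. With
$f(v,u):=y_j(u)+\lambda^jr(v,u)$, minimize
$\sum_{v\in V_W}z(v)-\sum_{v\in V_B}z(v)$ subject to $z(v)\ge f(v,u)$ for the
moves out of $V_W$, $z(v)\le f(v,u)$ for the moves out of $V_B$, and
$z(v)=\sum_{(v,u)\in E}p(v,u)f(v,u)$ for $v\in V_R$. This is all the convex
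programming that Theorem~\ref{t-main} requires.
\end{remark}

\section{A $\poly(n,U,D^k)$ algorithm}

\begin{lemma}\label{l-val}
The value vector $\mu$ can be computed exactly with $\poly(n,U,D^k)$ bit
operations.
\end{lemma}
\proof
Put $A:=L/\gamma=8UQ^3$, so that $\lambda=1-1/A$ and $\lambda^A<\frac12$.
Run~\eqref{e-iter} for
\[
N:=A\,\lceil\log_2(2L\Lambda^2)\rceil=O\big(UQ^3(n+\log(UQ))\big)
\]
steps. By Lemma~\ref{l-conv}, $|y_N(v)-\mu(v)|<1/(2\Lambda^2)$ for every $v$.
By Lemma~\ref{l-den}, applied to $(s_W^*,s_B^*)$, the denominator of $\mu(v)$
is at most $\Lambda$. Only one such fraction is that close to $y_N(v)$, and
continued fractions find it in time polynomial in the bit lengths of $y_N(v)$
and $\Lambda$ \cite[Section~5.1]{GLS88}.

All steps are done in exact arithmetic. To evaluate $\theta$, use
\[
t^-=\max_{1\le q\le Q}\lfloor qt\rfloor/q,\qquad
t^+=\min_{1\le q\le Q}\lceil qt\rceil/q.
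\]
By induction, $2\,Q!\,(AD)^j$ is a common denominator of the entries of $y_j$,
and by Lemma~\ref{l-conv} these entries have absolute value at most $U+L$.
Hence all numbers have $O(Q\log Q+N\log(AD))$ bits.
\qed

\noindent{\bf Proof of Theorem~\ref{t-main}}~~
Lemma~\ref{l-val} gives the values. The strategies are found by deleting moves,
as in \cite{ZP96}. Go through the white positions one by one. At each, use
Lemma~\ref{l-val} to find a move such that deleting the other moves out of this
position leaves the whole value vector unchanged, and delete them. The move
chosen by a uniformly optimal strategy of the current game passes this test,
because that strategy remains available and restricting \Max\ cannot raise a
value. At the end \Max\ has a single strategy left, and the value vector is
still $\mu$. No move of \Min\ was deleted, so this strategy is uniformly
optimal in $\cG$. Starting again from $\cG$, do the same for \Min. In total,
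Lemma~\ref{l-val} is applied at most $|E|+1$ times, always with the same $n$,
$k$, $U$ and $D$.
\qed

\begin{thebibliography}{BEGM13b}

\bibitem[ACIT26]{ACIT26}
A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen, and P.~Totzke.
\newblock Approximating the values of concurrent stochastic games in polynomial
time.
\newblock arXiv:2612.28612, 2026.

\bibitem[AGKS22]{AGKS22}
X.~Allamigeon, S.~Gaubert, R.~D. Katz, and M.~Skomra.
\newblock Universal complexity bounds based on value iteration and application
to entropy games.
\newblock In {\em Proc. 49th ICALP}, LIPIcs 229, pages 110:1--110:20, 2022.
Extended version: arXiv:2206.09044.

\bibitem[AT89]{AT89}
V.~Anantharam and P.~Tsoucas.
\newblock A proof of the Markov chain tree theorem.
\newblock {\em Statistics \& Probability Letters}, 8(2):189--192, 1989.

\bibitem[BCD$^+$11]{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin.
\newblock Faster algorithms for mean-payoff games.
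\newblock {\em Formal Methods in System Design}, 38(2):97--118, 2011.

\bibitem[BEGM13a]{DGAA13}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock On canonical forms for zero-sum stochastic mean payoff games.
\newblock {\em Dynamic Games and Applications}, 3(2):128--161, 2013.

\bibitem[BEGM13b]{ORL13}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock On discounted approximations of undiscounted stochastic games and
Markov decision processes with limited randomness.
\newblock {\em Operations Research Letters}, 41(4):357--362, 2013.

\bibitem[BEGM16]{BEGM16}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock A convex programming-based algorithm for mean payoff stochastic games
with perfect information.
\newblock arXiv:1610.06681, 2016.

\bibitem[BEGM19]{BEGM19}
E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
\newblock A pseudo-polynomial algorithm for mean payoff stochastic games with
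perfect information and few random positions.
\newblock {\em Information and Computation}, 267:74--95, 2019.
Preprint: arXiv:1508.03431, 2015.

\bibitem[Com26]{Com26}
C.~Comin.
\newblock Explicit strongly polynomial bounds for mean-payoff and parity games.
\newblock arXiv:2612.09645, 2026.

\bibitem[CR15]{CR15}
C.~Comin and R.~Rizzi.
\newblock An improved pseudo-polynomial upper bound for the value problem and
optimal strategy synthesis in mean payoff games.
\newblock arXiv:1503.04426, 2015.

\bibitem[Gil57]{Gil57}
D.~Gillette.
\newblock Stochastic games with zero stop probabilities.
\newblock In {\em Contributions to the Theory of Games III}, Annals of
Mathematics Studies 39, pages 179--187. Princeton University Press, 1957.

\bibitem[GKK88]{GKK88}
V.~Gurvich, A.~Karzanov, and L.~Khachiyan.
\newblock Cyclic games and an algorithm to find minimax cycle means in directed
graphs.
\newblock {\em USSR Computational Mathematics and Mathematical Physics},
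28:85--91, 1988.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem[Gof77]{Gof77}
J.-L. Goffin.
\newblock On convergence rates of subgradient optimization methods.
\newblock {\em Mathematical Programming}, 13:329--347, 1977.

\bibitem[LL69]{LL69}
T.~M. Liggett and S.~A. Lippman.
\newblock Stochastic games with perfect information and time average payoff.
\newblock {\em SIAM Review}, 11(4):604--607, 1969.

\bibitem[LXF26]{LXF26}
T.~Lu, H.~Xiao, and Q.~Fang.
\newblock A polynomial algorithm for stochastic mean-payoff games with a fixed
number of random positions.
\newblock arXiv:2611.35463, 2026.

\bibitem[Ope26]{Ope26}
OpenAI.
\newblock Preprint on a strongly polynomial algorithm for linear programming,
2026, Theorem~11.
\newblock Cited after \cite{ACIT26}, where it is reference~27.

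\bibitem[Sko21]{Sko21}
M.~Skomra.
\newblock Optimal bounds for bit-sizes of stationary distributions in finite
Markov chains.
\newblock arXiv:2109.04976, 2021.

\bibitem[ZP96]{ZP96}
U.~Zwick and M.~Paterson.
\newblock The complexity of mean payoff games on graphs.
\newblock {\em Theoretical Computer Science}, 158(1--2):343--359, 1996.

\end{thebibliography}
\end{document}
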